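# Best unbiased estimates in graphical and recursive models for contingency tables

Claude

*Autonomous unpublished manuscript*

## Summary

We determine all uniformly minimum variance unbiased estimates in every recursive model for a contingency table, that is in every discrete Bayesian network with positive probabilities and no hidden variables, for every multinomial sample size. They are the functions of one statistic, which records the responses in a group of observations exactly when the size of the group follows from what has been recorded before. Each recursive model has a largest initial decomposable part, its core. We prove that a parameter which is estimable from $n-1$ observations has a best unbiased estimate from $n$ observations if and only if it depends only on the distribution of the core. For large samples the same criterion holds in Goodman's path models. Among all models for positive distributions defined by conditional independencies, only the graphical ones admit best unbiased estimates of all cell probabilities from two or more observations.

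*Some key words:* Bayesian network; Completeness; Conditional independence; Data reduction; Decomposable model; Minimum variance unbiased estimate; Path analysis; Reducible zero-pattern.

## 1. Introduction

Wermuth & Lauritzen (1983) compared graphical and recursive models by the data reduction which they achieve. A graphical model replaces the table by some of its margins, and the fitted table reproduces these margins. A recursive model is easier to interpret, but it may need the entire table. The two kinds of model coincide when the pattern of restrictions is reducible, and they are then decomposable.

The reduction in a graphical model has an exact consequence for estimation. Its margins are complete and sufficient, so each estimable parameter has an unbiased estimate of uniformly smallest variance (Lehmann & Scheffé, 1950). We call such an estimate *best*. A recursive model with a nonreducible pattern is a curved exponential family (Geiger, Heckerman, King & Meek, 2001), to which this argument does not apply. We ask what remains: which statistics are still best estimates, and which parameters still have one?

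Several general tools exist. Bahadur (1957) showed that bounded best estimates are the functions measurable with respect to one σ-field. For finite sample spaces, Kagan & Konikov (2006) described this σ-field by the linear dependencies among the sample probabilities. Their description leaves these dependencies to be analysed for each model and sample size. Kagan & Palamodov (1967) studied exponential families with polynomial restrictions on the natural parameters. Fraser (1956) gave a sufficient condition for a best estimate in the presence of nuisance parameters, and Godambe (1955) proved a nonexistence result for survey sampling. For directed graphs there is a theory of asymptotic efficiency; see Guo, Perković & Rotnitzky (2023). To our knowledge the finite sample problem has not been solved for nonreducible patterns.

After discussing three variables in §2 and arbitrary models in §3, we proceed in three steps. First, we characterize graphical models among all conditional independence models by the existence of best estimates. Secondly, we find all best estimates in every recursive model. Thirdly, we prove our main result, Proposition 5: as soon as there is one more observation than is needed for unbiased estimation, best estimates exist exactly for the parameters of a decomposable part of the model which can be read off the graph. We also show that the failure outside this part can be large, and we treat the models of Goodman (1973) for large samples. An example concludes the paper.

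## 2. Three variables

Consider the two models in which only pair $(2,3)$ is restricted. The graphical one, $2\perp\!\!\!\perp3\mid1$, is decomposable, and its fitted proportions are best estimates of the cell probabilities.

The recursive one has $2\perp\!\!\!\perp3$, so that $p_{ijk}=p_{i|jk}\,p_{.j.}\,p_{..k}$. Here the statistic $n_{.11}n_{.22}-n_{.12}n_{.21}$ has mean zero. A multiple of it can be added to the observed proportion $n_{1..}/n$ without creating bias, and the multiple which minimizes the variance depends on the unknown $p_{i|jk}$.

The results below give a complete account of this model. Record the one-way margins of variables 2 and 3. They determine $n_{.jk}$ exactly when $n_{.j.}$ or $n_{..k}$ equals $0$ or $n$. For such cells $(j,k)$, and for no others, record also the counts $n_{ijk}$. A statistic is a best estimate of its mean if and only if it is a function of this record.

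Thus, once two levels of variable 2 and two levels of variable 3 have been observed, every best estimate ignores the response. For no $n\geq2$ does $p_{1..}$, or any cell probability, have a best estimate.

## 3. Arbitrary models for $t$ variables

### 3·1. *Notation*

The variables are $1,\ldots,t$, each with finitely many and at least two levels. A cell is written $x=(x_1,\ldots,x_t)$, and $x_A$ is its part for a set $A$ of variables. A *model* $M$ is a nonempty set of strictly positive distributions $p=(p_x)$.

A sample of $n$ independent observations gives a table $\nu=(\nu_x)$, with margins $\nu_A$. Its probability is a multinomial coefficient times $p^\nu=\prod p_x^{\nu_x}$. By sufficiency we consider only statistics which are functions of $\nu$.

A *parameter* is a real function $f$ on $M$. It is *estimable from $n$ observations* if it has an unbiased estimate, that is if it agrees on $M$ with a homogeneous polynomial of degree $n$ in $p$. A statistic is *best* if it is a best estimate of its own mean.

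### 3·2. *Relations and blocks*

For given $n$, a *relation* is an identity
$$\sum_\nu a_\nu p^\nu=0\qquad(p\in M).\tag{3·1}$$
A *circuit* is a minimal nonempty set of tables which is the support of a relation. The relation on a circuit is unique up to a factor, and every relation is a sum of relations on circuits. We link two tables if they lie in a common circuit, and call the resulting connected classes *blocks*. The following is essentially the criterion of Kagan & Konikov (2006).

**Proposition 1.** *For a statistic $T$ the following statements are equivalent:*

(i) *$T$ is best;*

(ii) *if $(a_\nu)$ are the coefficients of a relation, then so are $(T(\nu)a_\nu)$;*

(iii) *$T$ is constant on each block.*

*Proof.* Apart from multinomial coefficients, relations are the unbiased estimates $U$ of zero. Thus (ii) is the usual criterion that $E_p(TU)=0$ for all such $U$ and all $p\in M$. For the relation on a circuit, (ii) holds exactly when $T$ is constant on the circuit. These relations span all others. ∎

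If $T$ is best and $U$ has the same mean, then (ii), applied to the indicator of a block $B$, gives
$$T=E_p(U\mid B)\quad\text{on }B,\qquad\text{for every }p\in M.\tag{3·2}$$
Hence a best estimate is unique, and it is optimal among unbiased estimates for every convex loss function. Sums of best estimates are best.

### 3·3. *Tables without small counts*

Let $\Lambda$ be the lattice generated by the differences $\nu-\nu'$ of tables in a common circuit, for all sample sizes together. The next result is a discrete counterpart of the theory of Kagan & Palamodov (1967).

**Proposition 2.** *For every model there is a constant $N$, independent of $n$, such that two tables with total $n$ and all counts at least $N$ lie in the same block if and only if their difference lies in $\Lambda$.*

*Proof.* The condition is necessary by the definition of $\Lambda$. Choose finitely many generators $b_j=\kappa_j-\kappa_j'$, with $\kappa_j$ and $\kappa_j'$ in a common circuit. Since $p>0$, adding one table to all members of a circuit gives a circuit. Hence $\nu$ and $\nu+b_j$ are linked whenever $\nu\geq\kappa_j'$.

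If $\nu'-\nu=\sum z_jb_j$, pass from $\nu$ to $\nu'$ by single steps $\pm b_j$ through the points $\nu+\sum\lfloor\tau z_j\rfloor b_j$ for $0\leq\tau\leq1$. This path stays within a fixed distance of the segment from $\nu$ to $\nu'$. For $N$ large enough each step is therefore a link. ∎

## 4. Graphical models

A *conditional independence model* consists of all positive distributions which satisfy a given list of statements $i\perp\!\!\!\perp j\mid H$. The sets $H$ are arbitrary, and a pair may occur several times. Statements about sets of variables can be written in this form, so the conditional independence models of chain graphs and ancestral graphs are included.

Call a set $C$ of variables *free* if it contains no pair $(i,j)$ from the list. To *reweight $p$ on $C$* is to multiply it by a positive function of $x_C$ and normalize.

**Proposition 3.** *Let $M$ be a conditional independence model and let $n\geq2$.*

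(a) *For a free set $C$, all marginal probabilities of $C$ have best estimates if and only if $M$ is closed under reweighting on $C$. The observed proportions are then best.*

(b) *All cell probabilities have best estimates if and only if $M$ is a graphical model.*

*Proof.* (a) Suppose that the best estimates exist. By (3·2), $E_p(\nu_C\mid B)$ does not depend on $p\in M$. Now $M$ contains every distribution proportional to $\exp w(x_C)$, because in each listed pair one variable is then independent of all others. Under these distributions the law of $\nu_C$ given $B$ is an exponential family with natural parameter $w$. Its mean is constant, so its covariance matrix is zero. Thus $\nu_C$ is constant on blocks.

Reweighting on $C$ therefore multiplies all terms of the relation on a circuit by one factor, and so it preserves all relations. The quadratic equations which define $M$, multiplied by $(\sum p_x)^{n-2}$, are relations. Hence $M$ is closed under reweighting on $C$.

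Conversely, if $M$ is closed in this sense, replace $p_x$ by $p_xz(x_C)$ in (3·1) and compare coefficients in $z$. The relation splits according to the value of $\nu_C$, so $\nu_C$ is best.

(b) If all cell probabilities have best estimates, then (a) applies to every free set. Starting from the uniform distribution and reweighting, we see that $M$ contains the graphical model whose missing lines are the listed pairs.

For the other inclusion, take $p\in M$ and a listed statement $i\perp\!\!\!\perp j\mid H$. Reweight each variable outside $\{i,j\}\cup H$ so that in the limit it takes one chosen level. This shows that, under $p$, variables $i$ and $j$ are independent given all others. So $M$ is graphical. The converse follows from completeness. ∎

Part (b) is related to the theorem of Matúš (2012) that a log-convex conditional independence model is graphical.

## 5. Recursive models

As in Wermuth & Lauritzen (1983), a variable may respond only to variables with larger numbers. Given sets $A_i\subseteq\{i+1,\ldots,t\}$, the recursive model consists of all positive distributions
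$$p_x=\prod_{i=1}^t p(x_i\mid x_{A_i}).\tag{5·1}$$
Unrestricted background variables are covered by $A_i=\{i+1,\ldots,t\}$. The members of $A_i$ are the *parents* of $i$, and two variables are *adjacent* if one is a parent of the other.

We define statistics $S_{t+1},S_t,\ldots,S_1$, where $S_i$ depends on the marginal table of $i,\ldots,t$. Put $S_{t+1}=n$. Call a cell $c$ of the margin $A_i$ *fixed* by the observed value of $S_{i+1}$ if all tables with this value have the same count in $c$. Then
$$S_i=\bigl(S_{i+1};\ \nu_{\{i\}\cup A_i}(l,c)\text{ for all levels }l\text{ of }i\text{ and all fixed cells }c\bigr).\tag{5·2}$$
If $A_i$ is empty, its single cell has count $n$ and is always fixed.

**Proposition 4.** *In a recursive model, for every sample size, a statistic is best if and only if it is a function of $S_1$.*

*Proof.* We show by induction that the blocks are the level sets of $S_1$. With no variables there is only one table. Let $M'$ be the model for variables $2,\ldots,t$, and assume that its blocks are the level sets of $S_2$.

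Write $q\in M'$ for the distribution of these variables and $\mu$ for their table. Put $\theta_{lc}=p(x_1=l\mid x_{A_1}=c)$, let $k_{lc}$ be the corresponding counts, and let $d_c(\mu)$ be the count of $c$ in $\mu$. We refer to $\theta_c$ and $k_c$ as columns. Then
$$p^\nu=q^\mu\theta^k,$$
and every pair $(\mu,k)$ for which $k$ has column totals $d_c(\mu)$ arises from a table. Two tables with the same pair form a circuit, so a best statistic can be written $T(\mu,k)$.

*Functions of $S_1$ are best.* Take a relation $\sum a_\nu q^\mu\theta^k=0$ and a block $B$ of $M'$. For each $\theta$ this is a relation of $M'$, so the part with $\mu\in B$ vanishes separately. In this part all terms have the same degree in $\theta_c$ if $c$ is fixed on $B$. Monomials of equal degree are linearly independent on a simplex, and the columns vary independently. Hence the part splits further according to the columns $k_c$ of the fixed cells. This verifies Proposition 1(ii) for the indicator of each level set of $S_1$.

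*Best statistics are functions of $S_1$.* Let $T$ be best, and let $\Gamma$ be a circuit of $M'$ with relation $\sum a_\mu q^\mu=0$. Put $e_c=\min_{\mu\in\Gamma}d_c(\mu)$, and take any array $\kappa$ of counts with column totals $e_c$. For $\mu\in\Gamma$ define the polynomial
$$g_\mu(\theta)=\theta^\kappa\prod_c\Bigl(\sum_l\theta_{lc}\Bigr)^{d_c(\mu)-e_c}.$$
All $g_\mu$ agree when the columns of $\theta$ sum to one. Hence $\sum a_\mu q^\mu g_\mu(\theta)=0$, when expanded, is a relation of $M$.

Multiply each monomial $\theta^k$ of $g_\mu$ by $T(\mu,k)$ and write the result as $\theta^\kappa h_\mu(\theta)$. By Proposition 1, $\sum a_\mu h_\mu(\theta)q^\mu=0$ on $M$. The relation on $\Gamma$ is unique up to a factor, so $h_\mu(\theta)$ has the same value for all $\mu\in\Gamma$. For each $c$, some $h_\mu$ has degree zero in $\theta_c$. The common value is therefore a constant $\lambda(\kappa)$. Since $h_\mu$ is homogeneous in each column, comparison of coefficients gives
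$$T(\mu,k)=\lambda(\kappa)\qquad(\mu\in\Gamma,\ k\geq\kappa).\tag{5·3}$$

Suppose that $d_c$ is not constant on $\Gamma$, and choose $\mu$ with $d_c(\mu)>e_c$. Two arrays $k$ which differ by moving one unit within column $c$ dominate a common $\kappa$. Hence $T(\mu,k)$ does not depend on $k_c$. By (5·3), $\lambda(\kappa)$ does not depend on $\kappa_c$, and then $T(\mu',k)$ does not depend on $k_c$ for any $\mu'\in\Gamma$. For the remaining columns, $k\geq\kappa$ means $k_c=\kappa_c$.

Thus three things are the same for all $\mu\in\Gamma$: the set of columns on which $T(\mu,\cdot)$ actually depends, their totals, and $T(\mu,\cdot)$ as a function of these columns. Passing from circuit to circuit, they are the same throughout a block $B$ of $M'$. The columns concerned therefore belong to cells fixed on $B$, and $T$ is a function of $S_1$. If $B$ contains no circuit, it is a single table and every cell is fixed. ∎

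In particular, the partition defined by (5·2) is the same for all graphs and orderings which describe one model. The induction step used no property of $M'$, and it holds with any partition of the cells of $M'$ in place of the cells of $A_1$. It therefore also covers restrictions which hold only at some levels of the explanatory variables.

## 6. The decomposable core

### 6·1. *Parameters with a best estimate*

Go through the variables in the order $t,\ldots,1$, and admit $i$ to the *core* $K$ if its parents have all been admitted and are pairwise adjacent. Thus $i$ lies outside the core exactly when $i$, or one of its ancestors, has two nonadjacent parents.

The marginal model of $K$ is recursive with a reducible pattern. By Propositions 5 and 6 of Wermuth & Lauritzen (1983) it is a decomposable graphical model. We write $S_K$ for its clique margins, which are equivalent to the tables $\nu_{\{i\}\cup A_i}$ for $i\in K$.

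**Proposition 5.** *In a recursive model, let the parameter $f$ be estimable from $n-1$ observations, where $n\geq2$. The following statements are equivalent:*

(i) *$f$ has a best estimate from $n$ observations;*

(ii) *$f$ depends only on the marginal distribution of the core;*

(iii) *$f$ has a best estimate for every sample size at which it is estimable.*

*The best estimates are then functions of $S_K$.*

The proof is in the Appendix. The step from (ii) to (iii) is Fraser's (1956) argument; the new part is that (i) implies (ii).

The spare observation is needed. By Proposition 4 the table with all $n$ observations in cell $x$ is a block. Hence $p_x^n$ has a best estimate from exactly $n$ observations in every recursive model.

A marginal probability is estimable from one observation. For every $n\geq2$ it follows that *the probability of a cell of the margin $A$ has a best estimate if and only if $A\subseteq K$*. Indeed, if $A$ contains a variable outside $K$, the required level of that variable can be made rare without changing the distribution of $K$. In particular, a single cell probability of the full table has a best estimate only if the zero-pattern is reducible.

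### 6·2. *The size of the failure*

Outside the core there need not even be an estimate which is nearly best. Let $j\notin K$, and let $a,b$ be nonadjacent parents of a variable $v$ which is $j$ or an ancestor of $j$.

**Proposition 6.** *Suppose that $a$ and $b$ each have at least $L$ levels, and let*
$$0<\rho<n\,\frac{1-n/L^2}{1+2n/L}.$$
*For every unbiased estimate $T$ of $\operatorname{pr}(x_j=1)$ there are an unbiased estimate $T'$ and a distribution $p$ in the model with $\operatorname{var}_pT>\rho\operatorname{var}_pT'$.*

The bound tends to $n$ as $L$ increases.

*Proof.* We may equally estimate the mean of $Y$, where $Y=1$ if $x_j=1$ and $Y=-1$ otherwise. For an $L\times L$ array $\gamma$ of signs, define $p_\gamma$ in the closure of the model as follows. Variables $a$ and $b$ are independent and uniform on $L$ levels. Variable $v$ takes level 1 or 2 according as $\gamma(x_a,x_b)$ is $1$ or $-1$, and this level is copied along a directed path to $j$. All other variables take level 1. We choose the signs independently and with equal probabilities.

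The lower bound for $T$ follows the method of Godambe & Joshi (1965). By continuity, $T$ has mean $\bar\gamma=L^{-2}\sum_c\gamma(c)$ under $p_\gamma$. Averaging also over $\gamma$, we get $E\{T\sum_c\gamma(c)\}=1$. Cells $c$ which are not sampled contribute nothing to this expectation, and at most $n$ cells are sampled. The Cauchy–Schwarz inequality gives $nE(T^2)\geq1$. The average variance of $T$ is therefore at least $1/n-1/L^2$.

Let $b<a$, and write $a_r,b_r$ for the levels of these variables in observation $r$. Extend $\gamma$ arbitrarily to any further levels. Let $J$ indicate that all parents of $b$ take level 1 in all observations, and put
$$T_\gamma=\bar Y-J\Bigl\{\frac1n\sum_r\gamma(a_r,b_r)-\frac1{n^2}\sum_{r,r'}\gamma(a_r,b_{r'})\Bigr\}.$$
Given the variables $b+1,\ldots,t$, the $b_r$ are identically distributed when $J=1$. Hence $T_\gamma$ is unbiased throughout the model.

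Under $p_\gamma$ it equals the double average, whose variance is $(\sigma_a^2+\sigma_b^2)/n+\sigma_{ab}^2/n^2$. Here the three components are the variances of the row effects, column effects and interaction of $\gamma$. The first two have average at most $1/L$ and the last is at most one. The average variance of $T_\gamma$ is thus at most $2/(nL)+1/n^2$. The stated strict inequality therefore holds at some $p_\gamma$ with $T'=T_\gamma$, and by continuity at nearby positive distributions in the model. ∎

### 6·3. *Goodman's path models*

In the models of Goodman (1973), as we use them here, the background variables $m+1,\ldots,t$ follow a hierarchical log linear model containing all main effects. Each response $i\leq m$ follows a logit model
$$p(x_i\mid x_{i+1},\ldots,x_t)\propto\exp\sum_{A\in\mathcal A_i}\lambda_{iA}(x_i,x_A),\tag{6·1}$$
where $\mathcal A_i$ is a nonempty class of subsets of $\{i+1,\ldots,t\}$ and the functions $\lambda_{iA}$ are arbitrary. Let $A_i$ be the union of the sets in $\mathcal A_i$.

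To define the core, start with the background variables and their generators. For $i=m,\ldots,1$, admit $i$ if $A_i$ is empty or lies within one of the generators collected so far, and in that case add the generators $\{i\}\cup A$ for $A\in\mathcal A_i$. The normalizing factor in (6·1) can then be absorbed, so the core follows the hierarchical model with the collected generators; compare Asmussen & Edwards (1983). We again write $S_K$ for its sufficient margins. For recursive models this is the core of §6·1.

**Proposition 7.** *In a path model of this kind, a parameter which has a best estimate for infinitely many sample sizes depends only on the distribution of the core. Conversely, a parameter which depends only on this distribution has a best estimate whenever it is estimable.*

The proof is in the Appendix.

## 7. An example

Wermuth & Lauritzen (1983, Table 3) give data for 2411 men on (1) early retirement, (2) bilious or liver complaints, (3) professional status and (4) satisfaction with conditions at work. Two of the models which they examine fit well.

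The first is the recursive model with the single restriction $2\perp\!\!\!\perp3\mid4$. Variable 1 has the nonadjacent parents 2 and 3, so the core is $\{2,3,4\}$, with cliques $\{2,4\}$ and $\{3,4\}$. The probability of being a blue collar worker with complaints has the best estimate
$$\frac1{2411}\Bigl(\frac{45\times939}{1949}+\frac{12\times354}{462}\Bigr)=0{\cdot}0128,$$
while the observed proportion is $0{\cdot}0120$. The probability of early retirement has no best estimate. In so small a table this matters little numerically: 478 men retired early, and the fitted number is $478{\cdot}3$. Proposition 6 shows that the position is different when the explanatory variables have many levels.

The second model, 134/2, is decomposable. Its core contains all four variables, and $478/2411$ is the best estimate of the probability of early retirement.

In conclusion, a recursive model has two natural reductions of the data. The tables of each response with its parents are sufficient, while the coarser record (5·2) carries exactly the best estimates. Reducibility, applied to a variable and its ancestors, decides whether that variable can be estimated as it would be in a log linear model. Our description for every sample size is confined to recursive models. For Goodman's larger class we give no explicit sample size beyond which the criterion of Proposition 7 applies.

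## Appendix

### *Proof of Proposition 5*

The core contains the parents of each of its members, so we may number its variables last. For $i\in K$, the set $A_i$ is empty or is contained in $\{j\}\cup A_j$, where $j=\min A_i$. Hence all its cells are fixed in (5·2). The record for the core variables is therefore equivalent to $S_K$, and functions of $S_K$ are best.

Assume (ii). Holding the conditional distributions outside the core constant, we see that if $f$ is estimable then it has an unbiased estimate based on the table of the core. Its conditional mean given $S_K$ is a statistic, and it is best. This proves (iii) and the last assertion. Clearly (iii) implies (i).

For the remaining implication we need a lemma. The exchanges in its proof are the moves used by Dobra (2003).

**Lemma.** *In a decomposable model with clique margins $S$, let $c$ be a cell of a margin which contains two nonadjacent variables $a$ and $b$. Let $D(S)$ be a statistic for $n$ observations whose mean is estimable from $n-1$ observations. Suppose that whenever $D(s)\neq0$, all tables with $S=s$ have the same positive count in $c$. Then $D=0$.*

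*Proof.* Introduce one indeterminate for each cell of each clique margin, and denote them jointly by $z$. Let $s(x)$ be the value of $S$ for a single observation in cell $x$. For positive $z$ the model contains the distribution
$$p_x=z^{s(x)}/\sigma,\qquad\sigma=\sum_xz^{s(x)}.$$
The mean of $D$ has the form $G(z)/\sigma^{n-1}$ with a polynomial $G$. Therefore
$$G\sigma=\sum_sD(s)N(s)z^s,\tag{A·1}$$
where $N(s)>0$ is the number of ordered samples with $S=s$. Suppose that $G\neq0$.

Mark the clique cells which specify $x_a=c_a$ or $x_b=c_b$. The part of $\sigma$ free of marked indeterminates is
$$\sigma_0=\sum_{x:\,x_a\neq c_a,\ x_b\neq c_b}z^{s(x)}.$$
Regard $G$ as a polynomial in the marked indeterminates. Let $z^u$ be one of its monomials of least degree, and let $G_0$ be the coefficient of this monomial. The coefficient of $z^u$ in $G\sigma$ is $G_0\sigma_0\neq0$. By (A·1), every exponent $s$ of $z^uG_0\sigma_0$ has $D(s)\neq0$. All these exponents have the same marked part $u$.

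A sample belonging to any one of them contains an observation $y$ in $c$. Hence $u$ is positive at the cell of $y$ in every clique which contains $a$ or $b$. Obtain $x$ from $y$ by changing the levels of both $a$ and $b$.

Give weight one to the clique cells of $x$ and weight zero to the others, so that $s(x)$ is the unique heaviest exponent of $\sigma_0$. Perturb the weights slightly so that $G_0$ also has a unique heaviest exponent. The heaviest exponent $s$ of $z^uG_0\sigma_0$ is the sum of those of its factors, so $s\geq s(x)$. In cliques containing neither $a$ nor $b$, the cells of $x$ and $y$ agree. We have thus found $s$ with
$$D(s)\neq0,\qquad s\geq s(x),\qquad s\geq s(y).\tag{A·2}$$

Take a junction tree of the cliques (Lauritzen, 1996), allowing empty separators. Consistent clique tables of nonnegative integers are the margins of a sample, obtained by matching observations across the separators. Applying this to $s-s(y)$, we get a sample with $S=s$ which contains $y$.

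The cliques containing $a$ and those containing $b$ form disjoint subtrees. Let $C_a$ and $C_b$ be the ends of the shortest path between them. Let $R_a$ be the separator on the edge of this path at $C_a$. Let $V_a$ consist of the variables on the $C_a$ side of this edge which are not in $R_a$, and define $R_b,V_b$ likewise. Then $a\in V_a$ and $b\in V_b$. Moreover $V_a$ is disjoint from $V_b\cup R_b$, and $V_b$ is disjoint from $V_a\cup R_a$. Two observations which agree on $R_a$ may exchange their parts in $V_a$ without changing $S$, and similarly for $b$.

By (A·2), the sample contains an observation $y'$ which agrees with $x$ on $C_a$. It agrees with $y$ on $R_a$ and has $y'_a\neq c_a$. Similarly, the sample contains $y''$ which agrees with $y$ on $R_b$ and has $y''_b\neq c_b$.

Exchanging the parts of $y$ and $y'$ in $V_a$ takes $y$ out of $c$. The count in $c$ cannot change, so the exchange must bring $y'$ into $c$. In particular $y'_b=c_b$, so $y'$ and $y''$ are different observations. In the same way, exchanging the parts of $y$ and $y''$ in $V_b$ brings $y''$ into $c$.

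Now make both exchanges. One observation leaves $c$ and two enter, while $S$ is unchanged. This contradicts $D(s)\neq0$. Hence $G=0$, and $D=0$ by (A·1). ∎

We now show that (i) implies (ii), by induction on the number of variables outside the core. If there is none, there is nothing to prove. Otherwise variable 1 lies outside the core. We use the notation of the proof of Proposition 4 and write $f_\theta(q)$ for $f(p)$.

Let $T$ be the best estimate of $f$. For each $\theta$, the parameter $f_\theta$ of $M'$ is estimable from $n-1$ observations, and
$$T_\theta(\mu)=E_\theta(T\mid\mu)$$
is unbiased for it. By Proposition 4, $T$ depends only on $S_2$ and on the columns $k_c$ of the fixed cells. Given $\mu$, these columns are independent multinomial vectors whose totals are determined by $S_2$. Hence $T_\theta$ is a function of $S_2$ and is best in $M'$. By induction, $f_\theta$ depends only on the distribution of the core, and $T_\theta$ is a function of $S_K$.

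It remains to show that $f_\theta$ does not depend on $\theta$. Let $\theta$ and $\theta'$ differ only in column $c$, and put $D=T_\theta-T_{\theta'}$. This is a function of $S_K$, and it vanishes unless $c$ is fixed by $S_2$ and has a positive count. There are two cases.

If $A_1$ contains a variable outside the core, we can change that variable so as to empty $c$ without altering $S_K$. Hence $D=0$.

Otherwise $A_1\subseteq K$, and $A_1$ contains two nonadjacent variables. At each step of (5·2), every table compatible with the earlier record can be extended to one compatible with the new record. Therefore every core table with the observed $S_K$ extends to a table with the observed $S_2$. So if $c$ is fixed by $S_2$, it is already fixed by $S_K$. The mean $f_\theta-f_{\theta'}$ of $D$ is estimable from $n-1$ observations of the core, and the Lemma gives $D=0$.

Thus $f_\theta=f_{\theta'}$ in both cases. Changing one column at a time proves (ii). ∎

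### *Proof of Proposition 7*

Let $U$ be unbiased for zero. If the conditional distributions outside the core are held constant, completeness in the core gives $E(U\mid S_K)=0$. Hence functions of $S_K$ are best, and the converse assertion follows as above.

For the first assertion, let $W$ be the log linear space of the core, including the constants. We show that
$$\Lambda^\perp\subseteq W.\tag{A·3}$$

Let $w\perp\Lambda$. If $F(p)=0$ is the relation on a circuit, then $\sum_xw_xp_x\,\partial F/\partial p_x$ is a multiple of $F$. This derivative therefore vanishes on $M$ for every relation $F$. The cone over $M$ is a manifold with a rational parameterization. At the dense set of its points which are nonsingular in its Zariski closure, the gradients of the relations span its normal space. So $(w_xp_x)$ is tangent to the cone at these points, and by continuity at every $p\in M$. In other words, $w$ is a score plus a constant at every $p\in M$.

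We prove by induction on the number of responses that any function with this property lies in $W$. With no responses this is immediate. Otherwise let $W'$ be the corresponding space for variables $2,\ldots,t$. Write $w=g+w'$, where $w'$ is the unweighted mean of $w$ over $x_1$. The form of the scores of (6·1) shows that $g$ is a sum of functions of $(x_1,x_A)$ with $A\in\mathcal A_1$. It also shows that $E_p(w\mid x_2,\ldots,x_t)$ is a score plus a constant for the marginal model. Let $\theta$ be the conditional distribution of variable 1. Since it varies independently of the marginal distribution, induction gives
$$w'+E_\theta(g\mid x_{A_1})\in W'\tag{A·4}$$
for every $\theta$ allowed by (6·1), and for limits of these. The uniform $\theta$ gives $w'\in W'$, which settles the case $g=0$.

Suppose that $g(l,c)\neq0$ for a level $l$ and a cell $c$ of $A_1$. Give level $l$ the logit
$$\tau\Bigl\{\tfrac12-\sum_{a\in A_1}1(x_a\neq c_a)\Bigr\},$$
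give the other levels logit zero, and let $\tau\to\infty$. In the limit the response equals $l$ in cell $c$ and is uniform on the other levels elsewhere. Compare this with the limit in which it is uniform on the other levels everywhere. The two functions (A·4) differ by a nonzero multiple of the indicator of $c$. This indicator therefore lies in $W'$, so $A_1$ is empty or lies within a generator. Variable 1 is then admitted to the core, and $w\in W$. This proves (A·3).

Let $\Lambda_0$ be the lattice of integer vectors orthogonal to $W$. Two tables have the same $S_K$ exactly when their difference lies in $\Lambda_0$. By (A·3), $\Lambda\cap\Lambda_0$ has finite index in $\Lambda_0$. Choose representatives $b_1,\ldots,b_r$ of its cosets.

Suppose that $f$ has best estimates $T_n$ for infinitely many $n$, and put
$$\bar T_n(\nu)=\frac1r\sum_{j=1}^rT_n(\nu+b_j).$$
By Proposition 2, $\bar T_n$ is a function of $S_K$ on the tables whose counts all exceed a certain constant. These tables have probability tending to one.

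The variance of $T_n$ tends to zero, by comparison with an average of unbiased estimates from disjoint subsamples. So $T_n(\nu)\to f(p)$ in probability. For each $j$, the ratio of the multinomial probabilities of $\nu+b_j$ and $\nu$ tends to one in probability. The laws of $\nu+b_j$ and $\nu$ therefore approach each other in total variation, and $\bar T_n(\nu)\to f(p)$ in probability as well.

Thus $f$ is estimated consistently by functions of $S_K$. The law of $S_K$ depends only on the distribution of the core, and hence so does $f$. ∎
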